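# A short proof of the bias and variance expansions for recursive estimators of integrated squared density derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mokkadem and Pelletier expanded the bias and the variance of recursive kernel estimators of $\int[f^{(m)}]^2$, for Hölder densities with integrable derivatives, regularly varying bandwidths, and stepsizes such that $n\gamma_n\to\gamma$. We reprove their expansions, for the same kernels and the same ranges of the parameters, by writing the variance exactly as a sum of squares. When the smoothness, the kernel and the bandwidth permit the parametric rate, and $\gamma>1/2$, the limit of $n$ times the mean squared error comes out as $[4+(\gamma-2)^2/(2\gamma-1)]\operatorname{Var}f^{(2m)}(X)$. The optimality of $\gamma=2$ can be read directly from this expression.

## 1 Introduction

Quadratic functionals of a sufficiently smooth density can be estimated at the parametric rate. This goes back to Hall and Marron (1987); see also Bickel and Ritov (1988), Laurent (1996), and Giné and Nickl (2008).

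Consider independent observations $X,X_1,X_2,\ldots$ with a common density $f$, and the parameter $I^{(m)}=\int_{\mathbb R}[f^{(m)}(x)]^2dx$, $m\ge0$. Given a kernel $K$ and a bandwidth $(h_n)$, write $K_h(x)=h^{-1}K(x/h)$ and
$$H_n(x,y)=(-1)^m\,(K_{h_n})^{(2m)}(x-y).$$
The estimator of Hall and Marron averages $H_n(X_i,X_j)$ over all pairs $i<j\le n$. Mokkadem and Pelletier (2020) proposed a version that is cheaper to update. It starts from a nonrandom $\hat I_1^{(m)}$, uses positive stepsizes $\gamma_n$, and is given for $n\ge2$ by
$$\hat I_n^{(m)}=(1-\gamma_n)\hat I_{n-1}^{(m)}+\frac{\gamma_n}{n-1}\sum_{i=1}^{n-1}H_n(X_n,X_i).\tag{1}$$
Their main result, restated as Proposition 1 below, gives the bias and the variance of $\hat I_n^{(m)}$. In the parametric regime, it shows that (1) has the same asymptotic mean squared error (MSE) as the nonrecursive estimator when $n\gamma_n\to2$.

The difficulty is that the two terms on the right of (1) are correlated. The original proof, which is the only one we know of, expands the variance of the sum into covariances. It computes the cross term by an auxiliary recursion, in which $h_n$ is frozen while the earlier bandwidths vary, and so needs a covariance estimate for two different bandwidths. It then separates cases according to which part of the variance dominates.

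We remove the correlation instead of computing it. Once a suitable sample mean is subtracted from $\hat I_n^{(m)}$, the remainder follows a recursion driven by orthogonal variables, and Pythagoras' theorem gives the variance exactly. The covariance expansions, the two-bandwidth estimate and the comparison of the two variance terms all disappear, and the optimal stepsize is found without any minimization. For the bias we keep the original short argument. We also use two classical facts that the original proof quotes: the one-bandwidth moment estimates of Hall and Marron, and a lemma on linear recursions. For completeness, both are proved at the end.

Our tools are the decomposition of Hoeffding (1948) and the orthogonal contrasts of Helmert (1876). The subtraction is in the spirit of Blom (1976), who splits the variance of an incomplete $U$-statistic into that of the complete one and that of their difference. Giné and Nickl (2008) apply Hoeffding's decomposition to the nonrecursive estimator of $I^{(0)}$. Li, Cai and Hu (2026) use the orthogonality of the row averages in (1) for a fixed degenerate kernel and $\gamma_n=1/(n-1)$; in that case there is nothing to subtract. The step added here is identity (4), which restores orthogonality for nondegenerate kernels that change with $n$.

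## 2 Assumptions and Main Results

We use the following terminology.

- Write $p=l+\alpha$, with $l$ a nonnegative integer and $0<\alpha\le1$. The density $f$ has *smoothness of order $p$* if $|f^{(l)}(x)-f^{(l)}(y)|\le M|x-y|^\alpha$ for some $M$ and all $x,y$.
- A kernel $K$ has *order $k$* if $\int K=1$, its moments of orders $1,\ldots,k-1$ vanish, and its moment of order $k$ does not.
- A positive sequence $(u_n)$ belongs to the class $\mathcal{GS}(u^*)$ of Galambos and Seneta (1973) if $n(1-u_{n-1}/u_n)\to u^*$, that is, if $n\log(u_n/u_{n-1})\to u^*$. Hence $u_n=n^{u^*+o(1)}$, and the indices of products and powers follow the rules of exponents.

Throughout, $f$ has smoothness of order $p>m$, and the assumptions are these.

**(A0)** $f^{(j)}$ is integrable for every integer $j$ with $1\le j\le p$.

**(A1)** $K$ is a symmetric kernel of order $k$. It is $2m$ times differentiable, and these derivatives tend to zero at infinity.

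**(A2)** $(h_n)\in\mathcal{GS}(-a)$, where $0<a<2/(4m+1)$.

**(A3)** $n\gamma_n$ has a finite limit $\gamma$.

The constants in the expansions are
$$b_{m,k}=\frac{(-1)^{k/2}I^{(m+k/2)}}{k!}\int u^kK(u)\,du,\qquad v_m=\int f^2\int[K^{(2m)}]^2,\qquad c_m=\int[f^{(2m)}]^2f-[I^{(m)}]^2.$$
As usual, the integrals defining the order of $K$ and $v_m$ are understood to converge absolutely. Symmetry forces $k$ to be even. Mokkadem and Pelletier also require $(\gamma_n)\in\mathcal{GS}(-1)$, which we do not need. Expectation and variance are written $\mathbb E$ and $\mathbb V$.

**Proposition 1 (Mokkadem and Pelletier, 2020)** *Assume (A0)–(A3).*

1. *If $p>2m$ and $\gamma>\max\{\frac12,\,1-\frac{a(4m+1)}2\}$, then*
$$\mathbb V(\hat I_n^{(m)})=\frac{\gamma^2v_m}{[2\gamma-2+a(4m+1)]\,n^2h_n^{4m+1}}+\frac{(\gamma^2+4\gamma)c_m}{(2\gamma-1)\,n}+o\Big(\frac1{n^2h_n^{4m+1}}+\frac1n\Big).$$

2. *If $m<p\le2m$ and $\gamma>\max\{1-\frac{a(4m+1)}2,\,\frac{1-a(4m-2p)}2\}$, then*
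$$\mathbb V(\hat I_n^{(m)})=\frac{\gamma^2v_m}{[2\gamma-2+a(4m+1)]\,n^2h_n^{4m+1}}+O\Big(\frac1{nh_n^{4m-2p}}\Big)+o\Big(\frac1{n^2h_n^{4m+1}}\Big).$$

3. *Suppose $p>k+m$.*

   (a) *If $\gamma>ak$, then $\mathbb E(\hat I_n^{(m)})-I^{(m)}=\dfrac{\gamma\, b_{m,k}}{\gamma-ak}\,h_n^k+o(h_n^k)$.*

   (b) *If $v<\gamma\le ak$, then $\mathbb E(\hat I_n^{(m)})-I^{(m)}=o(n^{-v})$.*

4. *Suppose $m<p\le k+m$.*

   (a) *If $\gamma>a(p-m)$, then $\mathbb E(\hat I_n^{(m)})-I^{(m)}=O(h_n^{p-m})$.*

   (b) *If $v<\gamma\le a(p-m)$, then $\mathbb E(\hat I_n^{(m)})-I^{(m)}=o(n^{-v})$.*

We now turn to the parametric regime. Put $q=\min\{k,p-m\}$ and, when $p>2m$, $g=(-1)^mf^{(2m)}-I^{(m)}$.

**Corollary 1 (Parametric rate and optimal stepsize)** *Let $m\ge0$, and assume (A0)–(A3), $nh_n^{4m+1}\to\infty$ and $nh_n^{2q}\to0$.*

1. *If $\gamma>1/2$, then*
$$n\,\mathbb E\big(\hat I_n^{(m)}-I^{(m)}\big)^2\to\Big[4+\frac{(\gamma-2)^2}{2\gamma-1}\Big]c_m.$$

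2. *For every $\gamma\ge0$, $\liminf n\,\mathbb E(\hat I_n^{(m)}-I^{(m)})^2\ge4c_m$. Thus $\gamma=2$ is optimal, and it gives the MSE $4c_m/n+o(1/n)$.*

3. *If $\gamma=2$, then $\mathbb E\big[\hat I_n^{(m)}-I^{(m)}-\frac2n\sum_{i=1}^ng(X_i)\big]^2=o(1/n)$.*

**Remark 1** Part 2 contains Corollary 1 (the case $m=0$, $k=2$, $p>2$) and Corollary 2 (the case $m\ge1$) of Mokkadem and Pelletier (2020). The value $4c_m/n$ is also the asymptotic MSE of the estimator of Hall and Marron. The applications of Proposition 1 to slower rates and to bandwidth selection are not revisited here.

## 3 Proofs

Write $\|\varphi\|^2=\mathbb E\,\varphi(X)^2$ for a function of one variable, and $\|d\|^2=\mathbb E\,d(X_1,X_2)^2$ for a function of two. Call $\varphi$ *centred* if $\|\varphi\|<\infty$ and $\mathbb E\,\varphi(X)=0$. The function $H_n$ is symmetric and square integrable (see Section 3.3). Its Hoeffding decomposition is
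$$H_n(x,y)=\theta_n+g_n(x)+g_n(y)+d_n(x,y),\tag{2}$$
where $\theta_n=\mathbb E H_n(X_1,X_2)$ and $g_n(x)=\mathbb EH_n(x,X)-\theta_n$. By construction, $g_n$ is centred, $d_n$ is symmetric, and $\mathbb E\,d_n(x,X)=0$.

The two classical facts mentioned in the introduction are as follows. The first, due to Hall and Marron (1987), does not involve the algorithm.

**Lemma 1** *Assume (A0)–(A2).*

(i) *$\theta_n-I^{(m)}=O(h_n^q)$. If $p>k+m$, then $h_n^{-k}(\theta_n-I^{(m)})\to b_{m,k}$.*

(ii) *If $p>2m$, then $\|g_n-g\|\to0$ and $\|g\|^2=c_m$. If $p\le2m$, then $\|g_n\|=O(h_n^{p-2m})$.*

(iii) *$h_n^{4m+1}\|d_n\|^2\to v_m$.*

The second is a form of the lemma of Chung (1954). For a version with the class $\mathcal{GS}$, see Lemma 2 of Mokkadem, Pelletier and Slaoui (2009).

**Lemma 2** *In a normed space, let $x_n=(1-\beta_n)x_{n-1}+y_n/n$, where $n\beta_n\to\beta\in\mathbb R$. Let $(u_n)\in\mathcal{GS}(-s)$ with $s<\beta$. If $y_n/u_n$ is bounded, so is $x_n/u_n$. If $y_n/u_n\to y$, then $x_n/u_n\to y/(\beta-s)$.*

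### 3.1 Proof of Proposition 1

#### 3.1.1 Proof of Parts 3 and 4

By (1), the bias $B_n=\mathbb E(\hat I_n^{(m)})-I^{(m)}$ satisfies
$$B_n=(1-\gamma_n)B_{n-1}+\gamma_n(\theta_n-I^{(m)}).\tag{3}$$
We use Lemma 1(i), and Lemma 2 with $\beta=\gamma$. If $\gamma>aq$, the choice $u_n=h_n^q$ gives 3(a) and 4(a). If $v<\gamma\le aq$, then $h_n^q=o(n^{-v})$, and the choice $u_n=n^{-v}$ gives 3(b) and 4(b).

#### 3.1.2 Proof of Parts 1 and 2

**Subtracting a sample mean.** Define centred functions $G_n$ by running the algorithm on the $g_n$:
$$G_1=0,\qquad G_n=(1-\gamma_n)G_{n-1}+\gamma_ng_n.$$
Put $T_n=\hat I_n^{(m)}-\mathbb E(\hat I_n^{(m)})$ and
$$P_n\varphi=\frac1n\sum_{i\le n}\varphi(X_i),\qquad\Delta_n\varphi=\varphi(X_n)-P_{n-1}\varphi,\qquad D_n=\frac1{n-1}\sum_{i<n}d_n(X_n,X_i).$$
From (1), (2) and the relation $P_n=P_{n-1}+\Delta_n/n$, we obtain
$$\begin{aligned}T_n&=(1-\gamma_n)\,T_{n-1}+2\gamma_nP_{n-1}g_n+\gamma_n\Delta_ng_n+\gamma_nD_n,\\ 2P_nG_n&=(1-\gamma_n)\,2P_{n-1}G_{n-1}+2\gamma_nP_{n-1}g_n+\tfrac2n\Delta_nG_n.\end{aligned}$$
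The difference $R_n=T_n-2P_nG_n$ therefore satisfies $R_1=0$ and
$$R_n=(1-\gamma_n)R_{n-1}+\tfrac1n\Delta_n(n\gamma_ng_n-2G_n)+\gamma_nD_n.\tag{4}$$

**Orthogonality.** Let $\varphi,\psi$ be centred. The coefficients of $\varphi(X_1),\ldots,\varphi(X_j)$ in $\Delta_j\varphi$ sum to zero. So $\Delta_j\varphi$ is orthogonal to $P_n\psi$ for $n\ge j$, and hence to $\Delta_n\psi=\psi(X_n)-P_{n-1}\psi$ for $n>j$. Since $\mathbb E\,d_j(x,X)=0$, the variables $d_j(X_j,X_i)$, $i<j$, are orthogonal to each other and to all functions of a single observation.

It follows that the three terms on the right of (4) are orthogonal, and that $R_n$ is orthogonal to $P_nG_n$. As $\mathbb E(\Delta_n\varphi)^2=\frac n{n-1}\|\varphi\|^2$, we get, with $r_n=\mathbb ER_n^2$,
$$\mathbb V(\hat I_n^{(m)})=\frac4n\|G_n\|^2+r_n,\qquad r_n=(1-\gamma_n)^2r_{n-1}+\frac{\|n\gamma_ng_n-2G_n\|^2}{n(n-1)}+\frac{\gamma_n^2\|d_n\|^2}{n-1}.\tag{5}$$

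**Passing to the limit.** By linearity, $r_n=r_n'+r_n''$, where $r_n'$ and $r_n''$ start from $0$ and follow the recursion of Lemma 2 with $1-\beta_n=(1-\gamma_n)^2$, $\beta=2\gamma$, and respectively
$$y_n'=\frac{\|n\gamma_ng_n-2G_n\|^2}{n-1},\qquad y_n''=\frac{n\gamma_n^2\|d_n\|^2}{n-1}.$$
In both parts, $2\gamma>2-a(4m+1)>0$. Lemma 1(iii) and Lemma 2 with $u_n=n^{-2}h_n^{-4m-1}$ give
$$n^2h_n^{4m+1}r_n''\to\frac{\gamma^2v_m}{2\gamma-2+a(4m+1)}.$$

- In Part 1, $g_n\to g$, so $G_n\to g$ by Lemma 2 with $u_n=1$. Hence $ny_n'\to(\gamma-2)^2c_m$. Since $2\gamma>1$, Lemma 2 with $u_n=1/n$ yields
$$4\|G_n\|^2+nr_n'\to\Big[4+\frac{(\gamma-2)^2}{2\gamma-1}\Big]c_m=\frac{\gamma^2+4\gamma}{2\gamma-1}\,c_m.\tag{6}$$

- In Part 2, $\|g_n\|=O(h_n^{p-2m})$. Lemma 2 with $s=a(p-2m)\le0<\gamma$ gives the same bound for $\|G_n\|$. Hence $\|G_n\|^2/n$ and $y_n'$ are $O(n^{-1}h_n^{2p-4m})$. Since $2\gamma>1-a(4m-2p)$, so is $r_n'$, again by Lemma 2.

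Inserting these estimates in (5) proves both parts. ∎

### 3.2 Proof of Corollary 1

The two conditions on the bandwidth force $2q>4m+1$, so $p>2m$. By Lemma 1, they also give $\theta_n-I^{(m)}=o(n^{-1/2})$ and $y_n''=o(1/n)$. For $\gamma>1/2$, Lemma 2 turns these into $B_n=o(n^{-1/2})$ and $r_n''=o(1/n)$. The limit (6) used only $p>2m$ and $\gamma>1/2$, so Part 1 follows from (5).

For any $\gamma>0$ we have $G_n\to g$, and (5) gives $n\mathbb V(\hat I_n^{(m)})\ge4\|G_n\|^2\to4c_m$. For $\gamma=0$, (5) and $v_m>0$ show that $r_n\ge(1-\frac1{2n})r_{n-1}>0$ for large $n$, so that $nr_n\to\infty$. This proves Part 2.

The difference in Part 3 equals $B_n+2P_n(G_n-g)+R_n$. When $\gamma=2$, each of these terms has mean square $o(1/n)$. ∎

### 3.3 Proof of Lemma 1

Write $h=h_n$. The functions $f,\ldots,f^{(l)}$ are bounded: the last is integrable and uniformly continuous, and the others have integrable derivatives. As in Giné and Nickl (2008), we work with the density $F(t)=\int f(x+t)f(x)\,dx$ of $X_1-X_2$. It has the bounded continuous derivatives
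$$F^{(i+j)}(t)=(-1)^j\int f^{(i)}(x+t)f^{(j)}(x)\,dx,\qquad0\le i,j\le l.\tag{7}$$
In particular $\|H_n\|$ is finite and, by dominated convergence,
$$h^{4m+1}\|H_n\|^2=\int[K^{(2m)}(u)]^2F(hu)\,du\to v_m.\tag{8}$$

**(i)** Put $A=(-1)^mF^{(2m)}$, so that $A(0)=I^{(m)}$. Integration by parts gives $\theta_n=\int K(u)A(hu)\,du$. We expand $A$ at $0$; the terms of degrees $1,\ldots,k-1$ integrate to zero.

If $p\le k+m$, we stop at degree $l-m\le k-1$. By (7), $A^{(l-m)}$ is Hölder with exponent $\alpha$, so the remainder is $O(|hu|^{p-m})$, which gives the bound.

If $p>k+m$, then (7) shows that $A^{(k)}$ is bounded and continuous, with $A^{(k)}(0)=(-1)^{k/2}I^{(m+k/2)}$. Taylor's formula of order $k$ and dominated convergence give the limit $b_{m,k}$.

**(ii)** We have $g_n+\theta_n=(-1)^m(K_h)^{(2m)}*f$. If $p>2m$, this equals $(-1)^mK_h*f^{(2m)}$, which tends pointwise and boundedly to $(-1)^mf^{(2m)}$. Thus $\|g_n-g\|\to0$. In particular $g$ is centred, whence $\|g\|^2=c_m$.

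If $m<p\le2m$, put $j=2m-l\in\{1,\ldots,m\}$ and $\varphi(x)=h^{-1}\int_x^{x+h}f^{(l)}$. Then $|f^{(l)}-\varphi|\le Mh^\alpha$ and $|\varphi'|\le Mh^{\alpha-1}$. Since $\alpha-j=p-2m$,
$$|g_n+\theta_n|=\big|(K_h)^{(j)}*(f^{(l)}-\varphi)+(K_h)^{(j-1)}*\varphi'\big|\le Mh^{p-2m}\int\big(|K^{(j)}|+|K^{(j-1)}|\big).$$

It remains to see that $K^{(j)}$ is integrable for $j\le m$. This is evident for the usual kernels, and it follows from our assumptions in general. On an interval $J$ of length $\delta$,
$$\int_J|K^{(j)}|\le C\Big(\delta^{-j}\int_J|K|+\delta^{2m-j}\int_J|K^{(2m)}|\Big),$$
with $C$ depending only on $m$. (Rescale to $\delta=1$, subtract the Taylor polynomial of degree $2m-1$, and use the equivalence of norms on such polynomials.) For $i\in\mathbb Z$, cutting $[i,i+1]$ into $\lceil(1+i^2)^{1/m}\rceil$ equal intervals gives
$$\int_i^{i+1}|K^{(j)}|\le2^mC(1+i^2)\int_i^{i+1}|K|+\frac C{1+i^2}\Big(\int[K^{(2m)}]^2\Big)^{1/2}.$$
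The right side is summable in $i$ because $k\ge2$.

**(iii)** The terms of (2) are orthogonal, so $\|d_n\|^2=\|H_n\|^2-\theta_n^2-2\|g_n\|^2$. The last two terms are $o(h^{-4m-1})$ by (i) and (ii), and (8) concludes the proof. ∎

### 3.4 Proof of Lemma 2

Define $\delta_n$ by $1-\delta_n=(1-\beta_n)u_{n-1}/u_n$, so that $n\delta_n\to\beta-s>0$. For large $n$, the sequence $z_n=x_n/u_n$ satisfies
$$z_n=(1-\delta_n)z_{n-1}+\delta_nw_n,\qquad w_n=\frac{y_n}{n\delta_nu_n}.$$
For large $N$ and $n>N$, $z_n$ is thus a convex combination of $z_N,w_{N+1},\ldots,w_n$. The weight $\prod_{j=N+1}^n(1-\delta_j)$ of $z_N$ tends to zero. Hence $\limsup\|z_n-w\|\le\limsup\|w_n-w\|$ for every $w$. The choices $w=0$ and $w=y/(\beta-s)$ give the two assertions. ∎

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* 50, 381–393.

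Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* 63, 573–580.

Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* 25, 463–483.

Galambos, J. and Seneta, E. (1973). Regularly varying sequences. *Proc. Amer. Math. Soc.* 41, 110–116.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* 14, 47–61.

Hall, P. and Marron, J. S. (1987). Estimation of integrated squared density derivatives. *Statist. Probab. Lett.* 6, 109–115.

Helmert, F. R. (1876). Die Genauigkeit der Formel von Peters zur Berechnung des wahrscheinlichen Beobachtungsfehlers directer Beobachtungen gleicher Genauigkeit. *Astron. Nachr.* 88, 113–132.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24, 659–681.

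Li, W., Cai, L. and Hu, Q. (2026). Martingalized U-statistics-based sequential inference: a blessing of degeneracy. arXiv:2611.00753.

Mokkadem, A. and Pelletier, M. (2020). Recursive estimators of integrated squared density derivatives. *Statist. Probab. Lett.*

Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. *J. Statist. Plann. Inference* 139, 2459–2478. arXiv:0807.2960.
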